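\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{\bf A Short Proof of the Null Limit of Projection-Based Goodness-of-Fit Tests for Ultra-High Dimensional Sparse Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Tan, Liu, Peng and Zhu (2024): under a correctly specified sparse generalized linear model, kernel statistics built from fitted residuals and projected predictors are asymptotically normal, and different projections give asymptotically independent statistics. The difficulty is that the fitted parameter is ultra-high dimensional, is computed from the same sample, and is known only through its convergence rate. We remove its effect with one elementary maximal inequality for independent sums, applied three times. No tail bound for $U$-statistics is needed. Consistency of the variance estimator then follows from a triangle inequality, and one characteristic function calculation gives both the marginal and the joint limits. The argument also relaxes the growth condition $s^4\log^3p=o(nh)$ to $s^3\log^3p=o(nh)$, where $s$ is the sparsity, $p$ the dimension, $n$ the sample size and $h$ the bandwidth.
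\end{abstract}

\section{Introduction}

Sparse regression models are now routinely fitted to data with many more predictors than observations (B\"uhlmann and van de Geer, 2011), and the conclusions drawn from them depend on the fitted form being right. Let
\begin{equation}
Y=m(X)+\eps,\qquad E(\eps\mid X)=0,
\end{equation}
with a scalar response $Y$ and a predictor $X\in\mathbb{R}^p$. The question is whether $m$ belongs to a given parametric family, when $\log p$ may grow like a power of the sample size $n$.

For fixed $p$ there are two classical approaches. Tests based on residual empirical processes (Stute, 1997) ordinarily use a linear expansion of the parameter estimator. Local smoothing tests (H\"ardle and Mammen, 1993; Zheng, 1996) need only its rate, and their null limits come from the central limit theorems of Hall (1984) and de Jong (1987) for degenerate quadratic statistics. Lavergne and Patilea (2008) reduced the dependence of smoothing tests on $p$ by smoothing along a single direction.

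For $p>n$, Shah and B\"uhlmann (2018) and Jankov\'a et al.\ (2020) developed tests based on predicting the residuals. More recently, Tan, Tang and Zhu (2026) used projected empirical processes, and Escanciano (2026) used orthogonal moments with cross-fitting. These works concern other statistics than the one studied here. The closest work is Tan, Liu, Peng and Zhu (2024), hereafter TLPZ. They showed that Zheng's statistic along a given direction keeps its normal limit when a sparse estimator is plugged in, and that different directions give independent limits. As described in their Section 3, the proof decomposes the statistic and controls the pieces by tail probabilities for $U$-statistics and for sums of sub-Weibull variables. Our comparison is with that description, since we have not seen their supplement.

This paper proves their theorems by a more elementary route. We write the statistic as a quadratic form $\hat\eps^\top A\hat\eps$ in the residuals. The linear part of the residual error is a combination of vectors $v_\theta$, with $\theta$ in a fixed finite set. The main observation is that it suffices to bound one coordinate of $Av_\theta$, uniformly in $\theta$. Since $A$ has zero diagonal, its $j$th coordinate is a sum of independent terms once the $j$th observation is fixed. The resulting bound controls both $v_\theta^\top Av_{\theta'}$ and $\eps^\top Av_\theta$, so the uniform estimates never involve a double sum. The nonlinear part of the residual error is small enough for the Cauchy--Schwarz inequality.

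The three lemmas we use are versions of known results and are credited where they appear. What is new is the way they are combined. We prove them as well, so the only outside tools are textbook facts such as Hoeffding's inequality for random signs and L\'evy's continuity theorem.

Section 2 defines the statistics, Section 3 states the conditions and results, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows it.

\section{Projection-based test statistics}

Let $W_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $\mu$ be a known inverse link function. We work throughout under
$$H_0:\ E(Y\mid X)=\mu(\beta_0^\top X)\quad\text{a.s., for some }\beta_0\in\Theta\subset\mathbb{R}^p .$$
Let $s\ge1$ be the number of nonzero entries of $\beta_0$, and let $p\ge2$. The law of $(X,Y)$, the numbers $p$ and $s$, the bandwidth $h$ and the projections may all depend on $n$. Constants $c$, $C$ and $L$ do not, and $C$ may change from line to line. We write $\|\cdot\|_k$ for the $\ell_k$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal{S}^{p-1}$ for the unit sphere.

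Given an estimator $\hat\beta_0$, put $\eps_i=Y_i-\mu(\beta_0^\top X_i)$ and $\hat\eps_i=Y_i-\mu(\hat\beta_0^\top X_i)$. For a nonrandom $\alpha\in\mathcal{S}^{p-1}$ and a kernel $K$, put $K_{ij}=K\{(\alpha^\top X_i-\alpha^\top X_j)/h\}$. The statistics of TLPZ are
\begin{gather*}
\hat V_n^\alpha=\frac{1}{n(n-1)h}\sum_{i\ne j}\hat\eps_i\hat\eps_jK_{ij},\qquad
\hat\Sigma^\alpha=\frac{2}{n(n-1)h}\sum_{i\ne j}\hat\eps_i^2\hat\eps_j^2K_{ij}^2,\\
\hat T_n^\alpha=\sqrt{\frac{n-1}{n}}\,\frac{nh^{1/2}\hat V_n^\alpha}{(\hat\Sigma^\alpha)^{1/2}} .
\end{gather*}
Define the symmetric $n\times n$ matrix $A$ and the function $B$ on $\mathbb{R}^n$ by
$$A_{ij}=\frac{K_{ij}}{nh^{1/2}}\ \ (i\ne j),\qquad A_{ii}=0,\qquad B(x)=\Big(\sum_{i,j}A_{ij}^2x_i^2x_j^2\Big)^{1/2}.$$
With $\hat\eps=(\hat\eps_1,\dots,\hat\eps_n)^\top$, we then have
\begin{equation}\label{matrix}
nh^{1/2}\hat V_n^\alpha=\frac{n}{n-1}\,\hat\eps^\top A\hat\eps,\qquad
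\hat\Sigma^\alpha=\frac{2n}{n-1}\,B^2(\hat\eps).
\end{equation}
From now on $\eps$ denotes the vector $(\eps_1,\dots,\eps_n)^\top$.

\section{Main results}

\subsection{Limiting null distribution of projection-based test statistics}

Write $\|Z\|_{\psi_\tau}=\inf\{b>0:E\exp(|Z/b|^\tau)\le2\}$, $\mu_i'=\mu'(\beta_0^\top X_i)$ and $\mu_i''=\mu''(\beta_0^\top X_i)$. Let $f_\alpha$ be the density of $\alpha^\top X$. Let $\sigma_\alpha^2(t)$, $\kappa_\alpha^4(t)$ and $g_{\alpha,\theta}(t)$ be the conditional means of $\eps_1^2$, $\eps_1^4$ and $\mu_1'\,\theta^\top X_1$ given $\alpha^\top X_1=t$. The conditions below are those of TLPZ, with their labels. We omit the parts that we do not use, namely the centering of $X$ and some further requirements on $K$.

\medskip
(A1) $\|\hat\beta_0-\beta_0\|_2=O_p(\sqrt{s\log p/n})$ and $\|\hat\beta_0-\beta_0\|_1=O_p(s\sqrt{\log p/n})$.

(A2) The $\psi_2$ norms of $\eps_1$, $\mu_1'$, $\mu_1''$ and $\theta^\top X$, $\theta\in\mathcal{S}^{p-1}$, are at most $C$.

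(A3) $\mu$ is three times differentiable, and $|\mu'''(\beta^\top x)|\le F(x)$ for $\beta\in\Theta$, where $\|F(X)\|_{\psi_\tau}\le C$ for some $\tau\ge1/3$.

(A4) $K$ is bounded, symmetric and integrable, with $\int K=1$ and $\int|y|K^2(y)\,dy<\infty$.

(A5) The functions $\sigma_\alpha^2f_\alpha$, $\kappa_\alpha^4f_\alpha$ and $g_{\alpha,\theta}f_\alpha$ are $L$-Lipschitz for $\alpha,\theta\in\mathcal{S}^{p-1}$.

(A6) $\Sigma^\alpha:=2\int\sigma_\alpha^4(t)f_\alpha^2(t)\,dt\int K^2(y)\,dy\ge c>0$ for $\alpha\in\mathcal{S}^{p-1}$.

\medskip
Condition (A3) is there to bound a Taylor remainder, and we read it in the usual way: with probability tending to one, it applies to all arguments between $\beta_0^\top X_i$ and $\hat\beta_0^\top X_i$. This is automatic if $\Theta$ contains $\hat\beta_0$ and is convex, or merely connected. The density $f_\alpha$ and the conditional variance of the error need not be bounded.

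\begin{theorem}\label{th1}
Assume $H_0$, (A1)--(A6) and
\begin{equation}\label{rate}
sh^{1/2}\log p=o(1),\qquad s^3\log^3p=o(nh).
\end{equation}
Then, for any given $\alpha\in\mathcal{S}^{p-1}$,
$$nh^{1/2}\hat V_n^\alpha/(\Sigma^\alpha)^{1/2}\longrightarrow N(0,1)\quad\text{in distribution}.$$
\end{theorem}

\begin{corollary}\label{cor1}
Under the same assumptions, $\hat\Sigma^\alpha=\Sigma^\alpha+o_p(1)$ and $\hat T_n^\alpha\to N(0,1)$ in distribution.
\end{corollary}

\begin{remark}
Theorem 3.1 and Corollary 3.1 of TLPZ assume $sh^{1/2}\log p=o(1)$, $s^4\log^3p=o(nh)$ and $\log^5p=o(n)$. These imply (\ref{rate}), so both results are recovered in full. A bandwidth meeting their conditions exists exactly when $s^6\log^5p=o(n)$, whereas one meeting (\ref{rate}) exists exactly when $s^5\log^5p=o(n)$.
\end{remark}

\subsection{Combined projection-based tests}

Fix $d$, and let $\alpha_1,\dots,\alpha_d\in\mathcal{S}^{p-1}$ be pairwise linearly independent. As in TLPZ, the joint limit uses one more condition.

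\medskip
(A7) For $k\ne l$, the pair $(\alpha_k^\top X,\alpha_l^\top X)$ has a density $f_{kl}$, and $\sigma_{kl}^2f_{kl}$ is $L$-Lipschitz on $\mathbb{R}^2$, where $\sigma_{kl}^2(t,t')=E(\eps_1^2\mid\alpha_k^\top X_1=t,\ \alpha_l^\top X_1=t')$.

\begin{theorem}\label{th2}
Under (A7) and the assumptions of Theorem \ref{th1},
$$(\hat T_n^{\alpha_1},\dots,\hat T_n^{\alpha_d})\longrightarrow N(0,I_d)\quad\text{in distribution}.$$
\end{theorem}

This contains Theorem 3.2 of TLPZ. By continuous mapping, the $p$-values $\hat p_k=1-\Phi(\hat T_n^{\alpha_k})$, with $\Phi$ the standard normal distribution function, converge jointly to independent uniform variables. Hence $\mathbb{P}(\min_k\hat p_k\le x)\to1-(1-x)^d$ for $0\le x\le1$, and $-2\sum_k\log\hat p_k\to\chi^2(2d)$ in distribution. These are the null limits of their two combined tests.

\section{Conclusion}

The null theory of the projection-based tests reduces to a second moment bound on one leave-one-out kernel sum, inequality (\ref{key}) below. Sparsity and dimension enter only through $s\log p$. Sub-Gaussian tails are needed only for the predictors, since the proof uses no moments of $\eps_1$, $\mu_1'$, $\mu_1''$ or $F(X)$ beyond the eighth. We have not revisited the power analysis of TLPZ, and we do not claim that (\ref{rate}) is necessary.

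\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}

Put
$$q=s\log p,\qquad \eta=\Big(h+\frac{q}{nh}\Big)^{1/2}.$$
Condition (\ref{rate}) says that $q^2h\to0$ and $q^3/(nh)\to0$, that is, $q\eta\to0$. Multiplying the two limits gives $q^5=o(n)$. Since $q\ge\log2$, we also have $h\to0$ and $nh\to\infty$.

An $L$-Lipschitz function on $\mathbb{R}$ or $\mathbb{R}^2$ with absolute value $M$ at some point has absolute value at least $M/2$ on a ball of radius $M/(2L)$. It is therefore bounded in terms of $L$ and its $L^1$ norm. The functions in (A5) and (A7) have bounded $L^1$ norms by (A2), so they are uniformly bounded. Conditioning on the projected predictor and using $\int|K(t/h)|\,dt\le Ch$, we obtain, for $\|\theta\|_2\le2$,
\begin{equation}\label{kernel}
E\big[(\eps_1^2+\eps_1^4)|K_{12}|\bigm|W_2\big]\le Ch,\qquad
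\big|E[\mu_1'\,\theta^\top X_1\,K_{12}\mid W_2]\big|\le Ch .
\end{equation}

\section{Technical lemmas}

The first lemma is a variant of Lemmas 3.1 and 3.3 of Plan and Vershynin (2013). Its proof is Maurey's empirical method (Pisier, 1981), with systematic sampling (Madow, 1949) in place of independent draws. Define
$$\cN=\{\theta\in s^{-1/2}\mathbb{Z}^p:\ \|\theta\|_1\le s^{1/2},\ \|\theta\|_2\le2\}.$$

\begin{lemma}\label{net}
We have $\log|\cN|\le3q$. The convex hull of $\cN$ contains every $x\in\mathbb{R}^p$ with $\|x\|_1\le s^{1/2}$ and $\|x\|_2\le1$.
\end{lemma}

\begin{proof}
For $\theta\in\cN$, the vector $s^{1/2}\theta$ is a sum of $s$ vectors, each zero or a signed coordinate vector. Thus $|\cN|\le(2p+1)^s\le p^{3s}$.

By symmetry, assume that $x$ has nonnegative entries. Place disjoint half-open intervals of lengths $s^{1/2}x_1,\dots,s^{1/2}x_p$ in $[0,s)$. Let $U$ be uniform on $[0,1)$, and let $m_k$ count the points of $U+\mathbb{Z}$ in the $k$th interval. Then $Em_k=s^{1/2}x_k$, $\sum_km_k\le s$ and $m_k\le s^{1/2}x_k+I(m_k\ne0)$. At most $s$ of the $m_k$ are nonzero, so $\|m\|_2\le2s^{1/2}$. Hence $s^{-1/2}m$ is a random element of $\cN$ with mean $x$.
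\end{proof}

Below, $\max_\theta$ always means the maximum over $\cN$. If $\|\zeta_\theta\|_{\psi_2}\le b$ for all $\theta\in\cN$, a union bound gives $\mathbb{P}\{\max_\theta\zeta_\theta^2>b^2(3q+y)\}\le2e^{-y}$ for $y>0$. Consequently, for each fixed $k\ge1$,
\begin{equation}\label{union}
E\max_\theta|\zeta_\theta|^k\le C_k\,b^kq^{k/2}.
\end{equation}
The next lemma is a form of Nemirovski's inequality; see D\"umbgen et al.\ (2010) and B\"uhlmann and van de Geer (2011, Chapter 14).

\begin{lemma}\label{nem}
For finitely many independent integrable random vectors $\xi_i=(\xi_{i\theta})_{\theta\in\cN}$,
$$E\max_\theta\Big|\sum_i\xi_{i\theta}\Big|^2\le2\max_\theta\Big|\sum_iE\xi_{i\theta}\Big|^2+Cq\,E\max_\theta\sum_i\xi_{i\theta}^2,$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $(b_i)$ be independent random signs. By Jensen's inequality and symmetry,
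$$E\max_\theta\Big|\sum_i(\xi_{i\theta}-E\xi_{i\theta})\Big|^2\le E\max_\theta\Big|\sum_ib_i(\xi_{i\theta}-\xi_{i\theta}')\Big|^2\le4E\max_\theta\Big|\sum_ib_i\xi_{i\theta}\Big|^2 .$$
Given the $\xi_i$, Hoeffding's inequality bounds the $\psi_2$ norm of $\sum_ib_i\xi_{i\theta}$ by $C(\sum_i\xi_{i\theta}^2)^{1/2}$. Apply (\ref{union}) conditionally, with $k=2$.
\end{proof}

The last lemma is a version of the theorem of Hall (1984), with an operator norm condition in the spirit of de Jong (1987). We prove it by the method of Stein (1972) and Tikhomirov (1980). For Stein's method applied to general degenerate $U$-statistics, see D\"obler and Peccati (2017).

For a symmetric square-integrable kernel $H$, write $H_{jk}=H(W_j,W_k)$. Let $\|H\|_{\rm op}$ be the norm of the self-adjoint operator $\phi\mapsto E[H(\cdot,W_1)\phi(W_1)]$ on $L^2$ of the law of $W_1$. Equivalently, it is the supremum of $|E[H_{12}\phi(W_1)\phi(W_2)]|$ over $E\phi^2(W_1)\le1$.

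\begin{lemma}\label{clt}
Let $H=H_n$ be symmetric with $E(H_{12}\mid W_1)=0$, and suppose that
\begin{equation}\label{cltcond}
\omega:=2EH_{12}^2=O(1),\qquad EH_{12}^4=o(n),\qquad\|H\|_{\rm op}=o(1).
\end{equation}
Put $Q=n^{-1}\sum_{j\ne k}H_{jk}$ and $S=2n^{-2}\sum_{j\ne k}H_{jk}^2$. Then $E|S-\omega|\to0$, and $Ee^{\im tQ}-e^{-\omega t^2/2}\to0$ for every real $t$.
\end{lemma}

\begin{proof}
We have $ES=(1-1/n)\omega$. Only $O(n^3)$ pairs of terms of $S$ share an index, so ${\rm var}(S)\le Cn^{-1}EH_{12}^4\to0$. This proves the first claim.

Let $D_j=n^{-1}\sum_{k\ne j}H_{jk}$. Then $Q=\sum_jD_j$ and
$$2\sum_jD_j^2=S+2R,\qquad R=n^{-2}\sum_{j,k,l\ \rm distinct}H_{jk}H_{jl}.$$
In the expansion of $R^2$, a product has mean zero if some index occurs only once among its eight. The products with three distinct indices contribute at most $Cn^{-1}EH_{12}^4$ to $ER^2$. Each remaining product has four indices occurring twice each, and its mean is
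$$E[H_{12}H_{13}H_{42}H_{43}]=E\Gamma^2(W_2,W_3),\qquad\Gamma(x,y)=E[H(x,W_1)H(W_1,y)].$$
Since $\Gamma(\cdot,y)$ is the image of $H(\cdot,y)$ under the operator, this mean is at most $\|H\|_{\rm op}^2\,\omega\to0$. Hence $ER^2\to0$, and $E|2\sum_jD_j^2-\omega|\to0$.

Given $W_j$, the terms of $D_j$ are independent and centered. Thus $ED_j^2\le\omega/n$ and $ED_j^4\le3n^{-2}EH_{12}^4$, and the Cauchy--Schwarz inequality gives $\sum_jE|D_j|^3\le(3\omega EH_{12}^4/n)^{1/2}\to0$.

Finally, $Q-2D_j$ does not involve $W_j$, and $D_j$ has mean zero given the other observations. Therefore $E[D_je^{\im t(Q-2D_j)}]=0$, and $\varphi(t)=Ee^{\im tQ}$ satisfies
\begin{align*}
\varphi'(t)&=\im\sum_jE\big[D_je^{\im tQ}(1-e^{-2\im tD_j})\big]\\
&=-tE\Big[2\sum_jD_j^2\,e^{\im tQ}\Big]+O\Big(t^2\sum_jE|D_j|^3\Big)=-t\omega\varphi(t)+o(1),
\end{align*}
uniformly on bounded intervals. So the derivative of $e^{\omega t^2/2}\varphi(t)$ tends to zero uniformly on bounded intervals. Integrating from $0$ proves the second claim.
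\end{proof}

\section{The effect of parameter estimation}

\begin{proposition}\label{plug}
Under the assumptions of Theorem \ref{th1},
$$\hat\eps^\top A\hat\eps=\eps^\top A\eps+o_p(1),\qquad B(\hat\eps)=B(\eps)+o_p(1).$$
\end{proposition}

\begin{proof}
Let $\bX$ be the matrix with rows $X_i^\top$. For $\theta\in\mathbb{R}^p$, let $v_\theta\in\mathbb{R}^n$ have entries $v_{\theta,i}=\mu_i'\,\theta^\top X_i$. Put $G_i=\max_\theta|\theta^\top X_i|$. By (A2) and (\ref{union}), $EG_i^k\le C_kq^{k/2}$. By (A4), $|A_{ij}|\le C/(nh^{1/2})$.

\medskip
\emph{Step 1. Three applications of Lemma \ref{nem}.} First take $\xi_{i\theta}=(\theta^\top X_i)^4$. Since $q^5=o(n)$,
\begin{equation}\label{four}
E\max_\theta\|\bX\theta\|_4^8\le Cn^2+Cqn\,EG_1^8\le Cn^2 .
\end{equation}
As $\|v_\theta\|_2^2\le(\sum_i|\mu_i'|^4)^{1/2}\|\bX\theta\|_4^2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{two}
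E\max_\theta\|v_\theta\|_2^2\le Cn .
\end{equation}

Next fix $j$, condition on $W_j$, and take $\xi_{i\theta}=A_{ji}v_{\theta,i}$ for $i\ne j$. By (\ref{kernel}), the conditional means have a sum of absolute value at most $Ch^{1/2}$. Moreover $\sum_{i\ne j}\xi_{i\theta}^2\le C(n^2h)^{-1}\sum_{i\ne j}v_{\theta,i}^2$, and the right side does not involve $W_j$. By (\ref{two}), the variable $M_j=\max_\theta|(Av_\theta)_j|$ therefore satisfies
\begin{equation}\label{key}
E(M_j^2\mid W_j)\le C\Big(h+\frac{q}{nh}\Big)=C\eta^2 .
\end{equation}

Last, condition on $\bX$ and take $\xi_{j\theta}=\eps_j(Av_\theta)_j$. These vectors are conditionally independent and centered, so
$$E\max_\theta|\eps^\top Av_\theta|^2\le Cq\sum_jE(\eps_j^2M_j^2).$$
Also $\max_\theta\|Av_\theta\|_2^2\le\sum_jM_j^2$. Since $\eps_j$ is a function of $W_j$, (\ref{key}) gives
\begin{equation}\label{smooth}
E\max_\theta|\eps^\top Av_\theta|^2\le Cnq\eta^2,\qquad E\max_\theta\|Av_\theta\|_2^2\le Cn\eta^2 .
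\end{equation}

\medskip
\emph{Step 2. Inserting the estimator.} Let $\delta=\hat\beta_0-\beta_0$ and $\rho=\max\{\|\delta\|_2,\ s^{-1/2}\|\delta\|_1\}$. By (A1), $\rho=O_p(\sqrt{q/n})$. By Lemma \ref{net}, every seminorm $\pi$ on $\mathbb{R}^p$, even one depending on the data, satisfies $\pi(\delta)\le\rho\max_\theta\pi(\theta)$. In particular $|\delta^\top X_i|\le\rho G_i$. Put $u=v_\delta$. Since $v_\theta$ is linear in $\theta$, the bounds (\ref{four}), (\ref{two}) and (\ref{smooth}) give
\begin{equation}\label{linear}
\begin{aligned}
\|\bX\delta\|_4&=O_p(q^{1/2}n^{-1/4}),&\qquad\|u\|_2&=O_p(q^{1/2}),\\
\eps^\top Au&=O_p(q\eta),&\qquad\|Au\|_2&=O_p(q^{1/2}\eta).
\end{aligned}
\end{equation}

Define $r$ by $\hat\eps=\eps-u-r$. By Taylor's theorem and (A3), with probability tending to one,
$$|r_i|\le|\delta^\top X_i|\,\big\{\rho|\mu_i''|G_i+\rho^2F(X_i)G_i^2\big\},\qquad i=1,\dots,n.$$
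By the Cauchy--Schwarz inequality, $E(\mu_i''G_i)^4\le Cq^2$ and $E\{F(X_i)G_i^2\}^4\le Cq^4$. The vector in braces thus has $\ell_4$ norm
$$O_p(n^{1/4})(\rho q^{1/2}+\rho^2q)=O_p(qn^{-1/4}),$$
where we used $q^2=o(n)$. H\"older's inequality, (\ref{linear}) and (\ref{rate}) now give
\begin{equation}\label{rem}
\|r\|_2=O_p(q^{3/2}n^{-1/2})=o_p(h^{1/2}).
\end{equation}

\medskip
\emph{Step 3. The two statistics.} The bound on $|A_{ij}|$ gives $\|A\|_F^2\le C/h$. Conditioning on $\bX$, it also gives $E\|A\eps\|_2^2=\sum_{i,j}E(A_{ij}^2\eps_j^2)\le C/h$. Hence, by (\ref{linear}), (\ref{rem}) and the Cauchy--Schwarz inequality,
\begin{align*}
\hat\eps^\top A\hat\eps-\eps^\top A\eps&=-2\eps^\top Au+(u+2r)^\top Au-2r^\top A\eps+r^\top Ar\\
&=O_p(q\eta)+O_p(q\eta)+o_p(1)+o_p(h^{1/2})=o_p(1).
\end{align*}
Since $B(x)$ is the Frobenius norm of the matrix $(A_{ij}x_ix_j)$, the triangle inequality gives
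\begin{align*}
|B(\hat\eps)-B(\eps)|&\le\frac{C}{nh^{1/2}}\|\hat\eps\hat\eps^\top-\eps\eps^\top\|_F
\le\frac{C}{nh^{1/2}}\big(\|\hat\eps\|_2+\|\eps\|_2\big)\|u+r\|_2\\
&=O_p\big(\sqrt{q/(nh)}\big)=o_p(1).\qedhere
\end{align*}
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th1} and Corollary \ref{cor1}]
We apply Lemma \ref{clt} to $H^\alpha_{12}=h^{-1/2}\eps_1\eps_2K_{12}$. This kernel is symmetric, $E(H^\alpha_{12}\mid W_1)=0$ under $H_0$, and the corresponding statistics are $Q=\eps^\top A\eps$ and $S=2B^2(\eps)$. With $w=\sigma_\alpha^2f_\alpha$, Conditions (A4) and (A5) give
$$2E(H^\alpha_{12})^2=2\iint K^2(y)\,w(t)\,w(t+hy)\,dy\,dt=\Sigma^\alpha+O(h),$$
and $\Sigma^\alpha\le C$ because $w$ is bounded and $\int w=E\eps_1^2\le C$. By (\ref{kernel}) and the boundedness of $K$, we have $E(H^\alpha_{12})^4\le C/h=o(n)$. For $\phi_i=\phi(W_i)$, the inequality $2|\eps_1\eps_2\phi_1\phi_2|\le\eps_1^2\phi_2^2+\eps_2^2\phi_1^2$ and (\ref{kernel}) give
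$$|E(H^\alpha_{12}\phi_1\phi_2)|\le h^{-1/2}E\big(|K_{12}|\eps_1^2\phi_2^2\big)\le Ch^{1/2}E\phi_2^2 ,$$
so $\|H^\alpha\|_{\rm op}\le Ch^{1/2}$ (this is the Schur test). Thus (\ref{cltcond}) holds.

Since $c\le\Sigma^\alpha\le C$, Lemma \ref{clt} applied to $H^\alpha/(\Sigma^\alpha)^{1/2}$ and L\'evy's continuity theorem show that
$$\eps^\top A\eps/(\Sigma^\alpha)^{1/2}\to N(0,1)\ \text{in distribution},\qquad 2B^2(\eps)=\Sigma^\alpha+o_p(1).$$
Proposition \ref{plug}, (\ref{matrix}) and Slutsky's theorem complete the proof. They also show that
\begin{equation}\label{oracle}
\hat T_n^\alpha=\frac1n\sum_{i\ne j}\frac{H^\alpha_{ij}}{(\Sigma^\alpha)^{1/2}}+o_p(1).
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Fix $a\in\mathbb{R}^d$ and let $H=\sum_ka_kH^{\alpha_k}/(\Sigma^{\alpha_k})^{1/2}$. Each requirement in (\ref{cltcond}) is a bound on a norm, so $H$ inherits it from the $H^{\alpha_k}$. For $k\ne l$, condition on $W_2$ and integrate over $(\alpha_k^\top X_1,\alpha_l^\top X_1)$. Since $\sigma_{kl}^2f_{kl}$ is bounded,
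$$\big|E(H_{12}^{\alpha_k}H_{12}^{\alpha_l})\big|\le\frac{C}{h}\,E\eps_2^2\,\Big(\int|K(t/h)|\,dt\Big)^2\le Ch .$$
Therefore $2EH_{12}^2\to\|a\|_2^2$. By Lemma \ref{clt} and (\ref{oracle}), $\sum_ka_k\hat T_n^{\alpha_k}\to N(0,\|a\|_2^2)$ in distribution. The theorem follows by the Cram\'er--Wold device.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}, 75, 261--277.

D\"obler, C. and Peccati, G. (2017). Quantitative de Jong theorems in any dimension. \emph{Electron. J. Probab.}, 22. arXiv:1603.00804.

D\"umbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 117, 138--160.

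Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14, 1--16.

H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.}, 21, 1926--1947.

Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. \emph{J. R. Stat. Soc. B}, 82, 773--795.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. \emph{J. Econometrics}, 143, 103--122.

Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20, 333--354.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e V, \'Ecole Polytechnique.

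Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.}, 66, 1275--1297.

Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Stat. Soc. B}, 80, 113--135.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.}, Vol. 2, 583--602.

Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.}, 25, 613--641.

Tan, F., Liu, J., Peng, H. and Zhu, L. (2024). A two-step projection-based goodness-of-fit test for ultra-high dimensional sparse regressions. arXiv:2412.10721. The first version, with W. Chen, is titled ``Model checking for high dimensional generalized linear models based on random projections''.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

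Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.}, 25, 790--809.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics}, 75, 263--289.

\endgroup
\end{document}
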